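# The exact rate of the non-isotropic (1,λ)-ES on weakly coupled quadratic functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the $(1,\lambda)$-ES of Auger, Le Bris and Schoenauer, whose step-size in each direction is $\sigma$ times the corresponding partial derivative, and ask which feature of the Hessian determines its almost sure rate. For a Hessian with unit diagonal and weak couplings, of arbitrary pattern and signs, the rate in large dimension is asymptotically $\frac1p\ln\mathbb E|1+\sigma\mathcal N|^p$. Here $p$ is the power to which the moduli of the off-diagonal entries must be raised to give a matrix of spectral radius one. The error bounds are uniform in the dimension, and the limit does not depend on $\lambda$. For weak couplings, a dimension-independent convergence rate is therefore attainable exactly when $p$ stays below one, which is a uniform form of diagonal dominance. Such a rate is also proven for a class of non-separable $C^2$ functions.

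**Key-words:** evolution strategies, rate of convergence, martingales, Lyapunov exponents, diagonal dominance

## 1 Introduction

Evolution Strategies usually slow down as the dimension $d$ grows. This can be seen in Rudolph's rates for convex functions [16]. It is unavoidable for isotropic sampling, as shown by Jägersküpper [10], and for algorithms that only compare function values, as shown by Teytaud and Gelly [18]. For the $(1+1)$-ES on a quadratic function, Morinaga, Fukuchi, Sakuma and Akimoto [14] place the order of the speed between the ratio of the smallest eigenvalue to the trace and $1/d$.

Auger, Le Bris and Schoenauer [1, 2] introduced a $(1,\lambda)$-ES to which these obstructions do not apply, since its step-size in direction $k$ is $\sigma\,\partial f/\partial x_k$. After a detailed analysis in dimension one, they state that the critical value of $\sigma$ and the convergence rate are the same in every dimension. Their sketch of proof has a gap (see Section 4), and the statement fails in that generality. On the sphere, however, the algorithm does converge almost surely at a speed that does not vanish with $d$. This raises a question which seems not to have been considered: *for a given Hessian, what is the rate of this algorithm, and how much interaction between the variables can it tolerate?*

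We answer it for weak interactions. Suppose the Hessian $A$ has unit diagonal, and let $p$ solve

$$\text{spectral radius of }\big(|A_{kj}|^p\,\mathbf 1_{k\neq j}\big)_{k,j}=1 .$$

Then, for large $n$,

$$\frac1n\ln|X^n|\ \approx\ \frac1p\ln\mathbb E|1+\sigma\mathcal N|^p ,$$

with an error that tends to zero as the couplings weaken and the dimension grows. No relation between these two limits is required, and the matrix may be sparse, dense or inhomogeneous. The rate is not a function of the eigenvalues: among two Hessians with the same spectrum, arbitrarily close to the identity, one can give convergence and the other divergence.

Section 2 defines the algorithm. Section 3 states and proves the results. Section 4 compares them with earlier work on ES and on products of random matrices. Section 5 computes the rate for several families of Hessians, and Section 6 lists what remains open.

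## 2 Notations and algorithm

Let $f:\mathbb R^d\to\mathbb R$ be the function to be minimized, let $\sigma>0$, and let $\lambda\ge1$ be an integer. We write $|x|$ for the Euclidean norm, $x\circ y$ for the coordinatewise product, and $\mathcal N$ for a standard normal variable. Let $N^{n,i}$, $n\ge0$, $1\le i\le\lambda$, be independent standard Gaussian vectors of $\mathbb R^d$. Starting from a deterministic point $X^0$, the algorithm of [2, Section 3.4] is

$$X^{n+1}=X^n+\sigma\,G^n\circ Z^n,\qquad G^n=\nabla f(X^n), \tag{1}$$

where $Z^n$ is the first of the vectors $N^{n,1},\dots,N^{n,\lambda}$ that gives the smallest value of $f(X^{n+1})$.

The filtration $\mathcal F_n$ is generated by the $N^{t,i}$ with $t<n$. Most estimates are written at time $0$, with $g=G^0$. By the Markov property they also hold conditionally at any finite stopping time.

We write $\mathbb P_0$ and $\mathbb E_0$ for the algorithm *without selection* ($\lambda=1$), in which the $Z^n$ are independent standard Gaussian vectors. For every measurable $\phi\ge0$,

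$$\mathbb E\,\phi(Z^0,\dots,Z^t)\le\lambda^{t+1}\,\mathbb E_0\,\phi(Z^0,\dots,Z^t). \tag{2}$$

Indeed, $\phi(Z^0,\dots,Z^t)$ is one of the $\lambda^{t+1}$ numbers $\phi(N^{0,i_0},\dots,N^{t,i_t})$, so it is at most their sum.

Finally, $\|\cdot\|_r$ is the $L^r$ norm of a random variable, and $\ln^-x=\max(-\ln x,0)$. Two numbers $\alpha>0$ and $M\ge\max(1,\alpha)$ are fixed throughout. The letter $C$ denotes constants, at least $1$, that may change from line to line and **depend only on $\sigma,\lambda,\alpha,M$**.

## 3 Convergence results

### 3.1 The sphere function without selection

For $f(x)=|x|^2/2$ and $\lambda=1$, each coordinate is multiplied at each step by an independent copy of $1+\sigma\mathcal N$. As in [3], the law of large numbers gives $\frac1n\ln|X^n|\to\mathbb E\ln|1+\sigma\mathcal N|$, whatever the dimension. Meanwhile $\mathbb E|X^n|^2$ grows like $(1+\sigma^2)^n$. These two rates are the ends $q=0$ and $q=2$ of the scale

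$$\Lambda(s,q)=\frac1q\ln\mathbb E|1+s\mathcal N|^q,\qquad\Lambda(s,0)=\mathbb E\ln|1+s\mathcal N| ,$$

taken at $s=\sigma$.

The function $\ln\mathbb E|1+s\mathcal N|^q$ is smooth for $s>0$, $q>-1$, and vanishes at $q=0$. Hence $\Lambda$ is continuous, and Lipschitz on $[\sigma\alpha,\sigma M]\times[0,2]$. It increases with $q$ by Jensen's inequality.

**Lemma 1.** *If $q\ge1$, then $\Lambda(s,q)>0$ for all $s>0$. If $0\le q<1$, there is $\sigma_c(q)\in\,]0,\infty[$ such that $\Lambda(s,q)$ has the sign of $s-\sigma_c(q)$.*

*Proof.* The first claim follows from $\mathbb E|1+s\mathcal N|>1$. For $q<1$, the sign of $\Lambda(s,q)$ is that of $\int_0^\infty\varphi(t)e^{-t^2/2s^2}dt$, where $\varphi(t)=|1+t|^q+|1-t|^q-2$ if $q>0$ and $\varphi(t)=\ln|1-t^2|$ if $q=0$. The function $\varphi$ is negative on $]0,1]$ and increases to $+\infty$ on $]1,\infty[$. It therefore changes sign once, at some $t_0$. The integral $\int_0^\infty\varphi(t)e^{(t_0^2-t^2)/2s^2}dt$ is then continuous and strictly increasing in $s$, from $-\infty$ to $+\infty$. □

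Numerically, $\sigma_c(0)\approx1.56$.

### 3.2 The rate on quadratic functions

**Assumption (H1)**

*(i) $f(x)=\frac12x^TAx$, with $A$ symmetric positive definite.*

*(ii) For all $k$, $a_k:=A_{kk}\ge\alpha$ and $\sum_jA_{kj}^2\le M^2$.*

*(iii) No coordinate of $G^0=AX^0$ is zero.*

Condition (ii) holds as soon as the eigenvalues of $A$ lie in $[\alpha,M]$. Under (H1), equation (1) gives

$$G^{n+1}=\big(I+\sigma A\operatorname{diag}(Z^n)\big)G^n. \tag{3}$$

Let $B$ be the off-diagonal part of $A$. The small parameter is

$$\delta=\max\Big(\frac1d,\ \max_{k,j}|B_{kj}|\Big),\qquad\ell=\ln\frac1\delta ,$$

and we assume $\delta<1$. For $q>0$, let $\rho(q)$ be the spectral radius of the matrix $(|B_{kj}|^q)_{k,j}$. We define the *coupling exponent* of $A$ by

$$p=p(A)=\min\big(2,\ \inf\{q>0:\rho(q)\le1\}\big).$$

The spectral radius of a non-negative matrix is monotone in its entries, so $\rho(q')\le\delta^{q'-q}\rho(q)$ for $q\le q'$. Consequently

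$$\rho(q)\ge e^{(p-q)\ell}\ \text{ if }0<q<p,\qquad\rho(q)\le e^{-(q-p)\ell}\ \text{ if }p<q\le2. \tag{4}$$

Set $\Lambda_-(q)=\min_k\Lambda(\sigma a_k,q)$ and $\Lambda_+(q)=\max_k\Lambda(\sigma a_k,q)$. Both equal $\Lambda(\sigma,q)$ when $A$ has unit diagonal.

**Theorem 1.** *There exist $C$ and $\ell_0$, depending only on $\sigma,\lambda,\alpha,M$, with the following property. If (H1) holds and $\ell\ge\ell_0$, then almost surely*

$$\limsup_{n\to\infty}\frac1n\ln|X^n|\le\Lambda_+(p)+C\,\frac{\ln\ell}{\ell}+C\rho(2)^{1/10}, \tag{5}$$

$$\liminf_{n\to\infty}\frac1n\ln|X^n|\ge\Lambda_-(p)-C\,\frac{\ln\ell}{\ell}. \tag{6}$$

**Remark 1.** By (4), the last term of (5) is absorbed by the preceding one whenever $p\le2-10\ln\ell/\ell$. In all cases $\rho(2)\le\max_k\sum_jB_{kj}^2\le M^2$. In particular, that term is also small when $B$ has small norm.

**Remark 2.** If the step-size in direction $k$ is divided by $a_k$, the change of variables $x_k\mapsto\sqrt{a_k}\,x_k$ turns the algorithm into (1) for the matrix $(A_{kj}/\sqrt{a_ka_j})$. With this normalization the diagonal is always equal to one.

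Let $[\underline r,\overline r]$ be the smallest interval that almost surely contains all limit points of $\frac1n\ln|X^n|$.

**Corollary 1.** *Consider a sequence of problems satisfying (H1) with the same $\alpha$ and $M$, and such that $\delta\to0$. Fix $\lambda$, and let $p^*=\limsup p(A)$.*

*(i) If $p^*<1$ and $\sigma<\sigma_c(p^*)/M$, then $\limsup\overline r<0$. The algorithm converges at a speed bounded below independently of the dimension.*

*(ii) If $p^*\ge1$, then $\limsup\underline r>0$ for every fixed $\sigma>0$. The algorithm diverges almost surely on infinitely many of the problems.*

*(iii) Suppose that $\max_k|a_k-1|\to0$, that $p(A)\to p^*$, and that either $p^*<2$ or $\rho(2)\to0$. Then $\underline r$ and $\overline r$ both tend to $\Lambda(\sigma,p^*)$. For $p^*<1$, the limiting critical step-size is thus exactly $\sigma_c(p^*)$.*

*Proof.* Theorem 1 and Remark 1 give $\limsup\overline r\le\max_s\Lambda(s,p^*)$ in case (i) and $\limsup\underline r\ge\min_s\Lambda(s,1)$ in case (ii), where $s$ ranges over $[\sigma\alpha,\sigma M]$. Lemma 1 gives the signs. Statement (iii) follows from Theorem 1 and the continuity of $\Lambda$. □

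**Remark 3.** For a unit diagonal, $p<1$ is equivalent to $\rho(1)<1$. By the Perron–Frobenius theorem, this means that there are weights $u_k>0$ with $\sum_{j\ne k}|A_{kj}|u_j<u_k$ for all $k$. This is generalized diagonal dominance, and $p^*<1$ is a uniform version of it.

Inequality (5) is proven in Section 3.3 and inequality (6) in Section 3.4.

### 3.3 The upper bound

We first show that selection cannot noticeably increase the moments of the factor $1+\sigma a_kZ^0_k$. The lemma is stated for a general $f$, since it will be used again in Section 3.5. Here $N$ is a standard Gaussian vector.

**Lemma 2.** *Let $g=\nabla f(X^0)\ne0$ and $a_k\in[\alpha,M]$. Define*

$$S(z)=\sum_k\frac{g_k^2}{2a_k}(1+\sigma a_kz_k)^2,\qquad R(z)=f(X^0+\sigma g\circ z)-S(z).$$

*Suppose that $\operatorname{Var}R(N)\le\sigma^4\eta^2\sum_kg_k^4$ for some $\eta\ge0$. Then, for all $k$ and all $q\in\,]0,2]$,*

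$$\mathbb E|1+\sigma a_kZ_k^0|^q\le\mathbb E|1+\sigma a_k\mathcal N|^q+C\eta^{1/5}.$$

*Proof.* Let $\tilde Z$ be the vector among the $N^{0,i}$ that minimizes $S$, and let $\psi(s)=\mathbb P(S(N)>s)^{\lambda-1}$. Since $S(N)$ has no atoms,

$$\mathbb E|1+\sigma a_k\tilde Z_k|^q=\lambda\,\mathbb E\big[|1+\sigma a_kN_k|^q\,\psi(S(N))\big],\qquad\lambda\,\mathbb E\,\psi(S(N))=1.$$

Given the other coordinates, $\psi(S(N))$ is a non-increasing function of $|1+\sigma a_kN_k|$. The two factors are therefore non-positively correlated, and

$$\mathbb E|1+\sigma a_k\tilde Z_k|^q\le\mathbb E|1+\sigma a_k\mathcal N|^q. \tag{7}$$

We now compare $Z^0$ with $\tilde Z$. Let $N'$ be an independent copy of $N$. The vectors $U=(N-N')/\sqrt2$ and $U'=(N+N')/\sqrt2$ are independent standard Gaussian vectors, and

$$S(N)-S(N')=\sigma\sum_kg_k^2\,U_k\,(\sqrt2+\sigma a_kU_k').$$

Given $U'$, this is a centered Gaussian variable. Put $\gamma^2=\sum_kg_k^4$. The convexity of $t\mapsto t^{-1/4}$ gives

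$$\mathbb E|S(N)-S(N')|^{-1/2}\le C\gamma^{-1/2}\sum_k\frac{g_k^4}{\gamma^2}\,\mathbb E|\sqrt2+\sigma a_k\mathcal N|^{-1/2}\le C\gamma^{-1/2}.$$

Thus, for every $t>0$,

$$\mathbb P\big(|S(N)-S(N')|\le t\gamma\big)\le C\sqrt t,\qquad\mathbb P\big(|R(N)-R(N')|>t\gamma\big)\le C\eta^2/t^2 .$$

If neither event occurs for any pair of offspring, then $S$ and $S+R$ rank the offspring identically. Optimizing in $t$ yields $\mathbb P(Z^0\ne\tilde Z)\le C\eta^{2/5}$. By the Cauchy–Schwarz inequality and (2), this event contributes at most $C\eta^{1/5}$ to $\mathbb E|1+\sigma a_kZ_k^0|^q$. Together with (7), this proves the lemma. □

**Lemma 3.** *Assume (H1). Let $q\in\,]0,2]$ satisfy $\rho(q)\le M^2$. Then almost surely*

$$\limsup_{n\to\infty}\frac1n\ln|X^n|\le\Lambda_+(q)+\frac Cq\,\rho(q)^{1/10}.$$

*Proof.* The matrix $(|B_{kj}|^q)$ is symmetric, so it splits into irreducible diagonal blocks. Their Perron vectors together form a vector $u$ with positive entries such that $\sum_ku_k|B_{kj}|^q\le\rho(q)u_j$ for all $j$. Let $W(g)=\sum_ku_k|g_k|^q$. By (3), $G^1=g\circ\xi+e$, where

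$$\xi_k=1+\sigma a_kZ_k^0,\qquad e_k=\sigma\sum_jB_{kj}g_jZ_j^0 .$$

Up to an additive constant, $R(z)=\sigma^2\sum_{k<j}B_{kj}g_kg_jz_kz_j$. Hence

$$\operatorname{Var}R(N)=\sigma^4\sum_{k<j}B_{kj}^2g_k^2g_j^2\le\sigma^4\rho(2)\sum_kg_k^4 .$$

As $\rho(2)\le\rho(q)$, Lemma 2 gives $\mathbb E\,W(g\circ\xi)\le\big(e^{q\Lambda_+(q)}+C\rho(q)^{1/10}\big)W(g)$.

By (2), and because $q\le2$,

$$\mathbb E|e_k|^q\le\lambda\sigma^q\Big(\sum_jB_{kj}^2g_j^2\Big)^{q/2}\le C\sum_j|B_{kj}|^q|g_j|^q .$$

Therefore $\mathbb E\,W(e)\le C\rho(q)W(g)$. We combine the two estimates by the subadditivity of $|\cdot|^q$ if $q\le1$, and by Minkowski's inequality for the norm $(\mathbb E\,W)^{1/q}$ if $q>1$. Since $\rho(q)\le M^2$, both cases give

$$\mathbb E\,W(G^1)\le\vartheta\,W(g),\qquad\vartheta=e^{q\Lambda_+(q)}+C\rho(q)^{1/10}.$$

So $\vartheta^{-n}W(G^n)$ is a non-negative supermartingale, and it is almost surely bounded. As $A$ is invertible and all $u_k$ are positive, $\limsup\frac1n\ln|X^n|\le\frac1q\ln\vartheta$. It remains to use $e^{q\Lambda_+(q)}\ge1/C$. □

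*Proof of (5).* Take $q=\min(2,\ p+20\ln\ell/\ell)$, so that $\Lambda_+(q)\le\Lambda_+(p)+C\ln\ell/\ell$. If $q=2$, Lemma 3 gives (5) directly. If $q<2$, then $q\ge1/\ell$ and $\rho(q)\le\ell^{-20}$ by (4). The error term of Lemma 3 is then at most $C/\ell$. □

### 3.4 The lower bound

We now take $q$ slightly below $p$ and view $u_k|G^n_k|^q$ as a mass carried by coordinate $k$. As long as this mass is spread over many coordinates, it grows like its expectation without selection, because a choice among $\lambda$ offspring is too weak to prevent it. When a noticeable fraction gathers on one coordinate, the coupling multiplies that fraction by about $\rho(q)$, which is large, in a single step. The main difficulty is that the terms in (3) have arbitrary signs and might cancel.

Lemma 4 treats concentrated mass, Lemma 5 rules out cancellations, and Lemma 6 combines the two.

Let $T=\lfloor c\ell\rfloor$, where $c\in\,]0,1]$ depends only on $\sigma,\lambda,\alpha,M$ and is fixed in the proof of Lemma 5. The threshold $\ell_0$ is chosen afterwards, so $T$ may be assumed as large as needed. Put

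$$q=p-\frac{9\ln T}{\ell}\ \text{ if this number is at least }\frac1T,\qquad q=0\ \text{ otherwise.}$$

In both cases $0\le p-q\le C\ln\ell/\ell$.

If $q>0$, then $\rho(q)\ge T^9$ by (4). Let $u\neq0$ be a non-negative eigenvector of $(|B_{kj}|^q)$ for the eigenvalue $\rho(q)$, and define

$$W(g)=\sum_ku_k|g_k|^q,\qquad\mu_k=\frac{u_k|g_k|^q}{W(g)},$$

$$L(g)=\frac1q\ln W(g),\qquad L^*(g)=\frac1q\ln\Big(T^9\max_ju_j|g_j|^q\Big).$$

If $q=0$, define $\mu_k=1/d$ and $L(g)=\frac1d\sum_k\ln|g_k|$.

#### 3.4.1 One generation

**Lemma 4.** *Almost surely, no coordinate of any $G^n$ is zero. Moreover, under $\mathbb P$ and under $\mathbb P_0$,*

$$\big\|\ln^-|G_k^1/g_k|\,\big\|_4\le C,\qquad\big\|(L(g)-L(G^1))^+\big\|_4\le C. \tag{8}$$

*If $q>0$, then also*

$$\mathbb E\,\big(L^*(g)-L(G^1)\big)^+\le C. \tag{9}$$

*Proof.* Suppose $A_{kj}\ne0$. Under $\mathbb P_0$, the variable $G_k^1$ is Gaussian with standard deviation at least $\sigma|A_{kj}g_j|$. By (2), $\mathbb P(|G_k^1|\le r|A_{kj}g_j|)\le\lambda r/\sigma$ for all $r>0$. Hence

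$$\big\|\ln^-|G_k^1/(A_{kj}g_j)|\,\big\|_4\le C. \tag{10}$$

Taking $j=k$ gives the first assertion, by induction, and the first bound in (8). The second bound follows because $L(G^1)-L(g)\ge\sum_k\mu_k\ln|G_k^1/g_k|$, by the concavity of the logarithm.

For (9), let $j$ attain the maximum in $L^*(g)$. The numbers $\pi_k=u_k|B_{kj}|^q/(\rho(q)u_j)$ sum to one, and

$$W(G^1)\ge\rho(q)\,u_j|g_j|^q\sum_{k:\,\pi_k>0}\pi_k\Big|\frac{G_k^1}{B_{kj}g_j}\Big|^q .$$

Concavity gives $L(G^1)\ge L^*(g)+\sum_{\pi_k>0}\pi_k\ln|G_k^1/(B_{kj}g_j)|$, and (10) concludes. □

#### 3.4.2 Absence of cancellations

For $0\le t\le T$, set

$$\Xi_k^t=\prod_{s=1}^t(1+\sigma a_kZ_k^s),\qquad y_k^t=\mu_k\,|\Xi_k^t|^q\,e^{-tq\Lambda(\sigma a_k,q)},\qquad V_k^t=\frac{G_k^{t+1}}{g_k\,\Xi_k^t}.$$

Thus $y_k^t$ is the normalized mass that coordinate $k$ would carry without coupling, and $V_k^t$ compares the true coordinate with the uncoupled one. The vector $Z^0$ is left out of $\Xi_k^t$ on purpose: its randomness will keep $V_k^t$ away from zero.

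**Lemma 5.** *There is a constant $C_1$, depending only on $\sigma\alpha$, such that the following holds for a suitable $c$ and all large $\ell$. Let $1\le t\le T$, and let $w_1,\dots,w_d$ be measurable functions of $(Z^1,\dots,Z^t)$ such that*

$$0\le w_k\le\min(T^{-2},\,T^6y_k^t),\qquad\sum_kw_k\le1. \tag{11}$$

*Then $Q=\sum_kw_k\ln^-|V_k^t|$ satisfies $\mathbb E\,(Q-C_1)^+\le1/T$.*

*Proof.* By (3), $Q$ is a function of $Z^0,\dots,Z^t$. We work under $\mathbb P_0$ and apply (2) at the end. The constants in this proof do not depend on $c$. Write $Y_k=\ln^-|V_k^t|$, and let $\mathcal G$ be the $\sigma$-field generated by $Z^1,\dots,Z^t$. From (8) and the definitions,

$$\|Y_k\|_4\le CT,\qquad\|y_k^t\|_4\le C^T\mu_k. \tag{12}$$

*Step 1: the dependence on $Z^0$ is entrywise close to diagonal.* Let $\Pi^0=I$ and $\Pi^s=(I+\sigma A\operatorname{diag}(Z^s))\Pi^{s-1}$. Then

$$G^{t+1}=\Pi^tg+\sigma\,\Pi^tA\,(g\circ Z^0).$$

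Write $\Pi^sA=\operatorname{diag}(a_k\Xi_k^s)+\Gamma^s$. We have $\Gamma^0=B$ and

$$\Gamma_{kj}^s=\Gamma_{kj}^{s-1}+\sigma\sum_iA_{ki}Z_i^s\,\Gamma_{ij}^{s-1}+\sigma B_{kj}Z_j^s\,a_j\Xi_j^{s-1}.$$

Let $r_s=\max_{k,j}\|\Gamma_{kj}^s\|_2$ and $\beta=(1+\sigma^2M^2)^{1/2}$. The $Z_i^s$ are centered, orthonormal and independent of the past. Hence (H1)(ii) gives $r_s\le\beta r_{s-1}+\sigma M\beta^{s-1}\delta$, and so $r_t\le C^T\delta$.

Define $K_{kj}=\Gamma_{kj}^t/(a_k\Xi_k^t)$. Since $\mathbb E_0|\Xi_k^t|^{-1/2}\le C^T$, the Cauchy–Schwarz inequality gives

$$\mathbb E_0|K_{kj}|^{1/4}\le C^T\delta^{1/4}. \tag{13}$$

The matrix $K$ is $\mathcal G$-measurable, and

$$V_k^t=(\text{a }\mathcal G\text{-measurable term})+\sigma a_k\sum_j(I+K)_{kj}\,\frac{g_j}{g_k}\,Z_j^0. \tag{14}$$

*Step 2: good sets of coordinates.* Call $J\subset\{1,\dots,d\}$ *good* if $\sum_{k,j\in J}|K_{kj}|\le1/2$. Let $J$ be good and $J'\subset J$. The principal submatrix of $I+K$ indexed by $J'$ has all its eigenvalues within $1/2$ of $1$. Its determinant is thus at least $2^{-|J'|}$ in modulus. The factors $g_j/g_k$ in (14) amount to a conjugation and leave this determinant unchanged.

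Given $\mathcal G$ and $(Z_j^0)_{j\notin J'}$, the vector $(V_k^t)_{k\in J'}$ therefore has a density bounded by $(\sigma\alpha)^{-|J'|}$. Now $e^{Y_k/2}=1+h(V_k^t)$, where $h(v)=(|v|^{-1/2}-1)^+$ has integral $2$. Put $\kappa=2/(\sigma\alpha)$. Expanding the product over $k\in J$, we find that on the event that $J$ is good,

$$\mathbb E_0\Big[\exp\Big(\frac12\sum_{k\in J}Y_k\Big)\,\Big|\,\mathcal G\Big]\le\sum_{J'\subset J}\kappa^{|J'|}=(1+\kappa)^{|J|}. \tag{15}$$

*Step 3: a random set of coordinates.* Given $Z^0,\dots,Z^t$, put each index $k$ in $J$ independently with probability $T^2w_k$. Conditionally on $\mathcal G$, the set $J$ is independent of $Z^0$, so (15) applies to it. The variable $\hat Q=T^{-2}\sum_{k\in J}Y_k$ has conditional mean $Q$ given $Z^0,\dots,Z^t$. By Jensen's inequality,

$$\mathbb E_0(Q-C_1)^+\le\mathbb E_0(\hat Q-C_1)^+ .$$

Take $C_1=2\kappa+2$. We have $x^+\le e^{T^2x/2}$ for $T\ge2$, and $\mathbb E_0(1+\kappa)^{|J|}\le e^{\kappa T^2}$ because $\sum_kw_k\le1$. Hence (15) gives

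$$\mathbb E_0\big[(\hat Q-C_1)^+;\ J\text{ good}\big]\le e^{-(\kappa+1)T^2}e^{\kappa T^2}=e^{-T^2}.$$

To treat the remaining event, let $F_{kj}$ be any non-negative functions of $Z^0,\dots,Z^t$. By (11), (12) and Hölder's inequality,

$$\mathbb E_0\sum_{k,j\in J}F_{kj}\le T^{16}\sum_{k\ne j}\mathbb E_0[y_k^ty_j^tF_{kj}]+T^8\sum_k\mathbb E_0[y_k^tF_{kk}]\le C^T\max_{k,j}\|F_{kj}\|_2 .$$

The choice $F_{kj}=Y_kY_j$ gives $\mathbb E_0\hat Q^2\le C^T$. If $J$ is not good, then $\sum_{k,j\in J}|K_{kj}|^{1/8}\ge1/2$. So the choice $F_{kj}=|K_{kj}|^{1/8}$, with (13), gives $\mathbb P_0(J\text{ not good})\le C^T\delta^{1/8}$. By the Cauchy–Schwarz inequality and (2), we conclude that

$$\mathbb E\,(Q-C_1)^+\le\lambda^{T+1}\big(e^{-T^2}+C^Te^{-\ell/16}\big).$$

We fix $c$ so small that $(\lambda C)^T\le e^{\ell/32}$. The right-hand side is then at most $1/T$ for large $\ell$. □

#### 3.4.3 A block of generations

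From now on, write $\bar\Lambda=\Lambda_-(q)$ and $v=\bar\Lambda-\dfrac{\ln T}{2T}$. Note that $|\bar\Lambda|\le C$.

**Lemma 6.** *For every $g$ without zero coordinates, there is a stopping time $\nu$, with $1\le\nu\le T+2$, such that*

$$\Theta=\Big(L(g)+\nu v+\tfrac12\ln T-L(G^\nu)\Big)^+$$

*satisfies $\mathbb E\,\Theta\le C$ and $\|\Theta\|_2\le CT$.*

*Proof.* The bound on $\|\Theta\|_2$ follows from (8) for any $\nu\le T+2$. For the bound on the mean, note that

$$\nu v\le\nu\bar\Lambda\ \text{ always},\qquad\nu v+\tfrac12\ln T\le\nu\bar\Lambda\ \text{ if }\nu=T+1. \tag{16}$$

*Case 1: $q=0$.* Take $\nu=T+1$. Then

$$L(G^\nu)-L(g)=\frac1d\sum_k\ln|\Xi_k^T|+\frac1d\sum_k\ln|V_k^T| .$$

Under $\mathbb P_0$, the first average has mean at least $T\bar\Lambda$ and variance at most $CT/d\le CT\delta$. By (2) and the choice of $c$,

$$\mathbb E\Big(T\bar\Lambda-\frac1d\sum_k\ln|\Xi_k^T|\Big)^+\le\lambda^{T+1}(CT\delta)^{1/2}\le1 .$$

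Lemma 5, with $w_k=1/d=y_k^T$, bounds the expected negative part of the second average. With (16), this gives $\mathbb E\,\Theta\le C$.

*Case 2: $q>0$ and $\max_k\mu_k\ge T^{-8}$.* Take $\nu=1$. Since $q\le2$, we have $L^*(g)\ge L(g)+\frac12\ln T$. So (9) gives $\mathbb E\,\Theta\le C$.

*Case 3: $q>0$ and $\max_k\mu_k<T^{-8}$.* Call $k$ *heavy at time $t$* if $y_k^t\ge T^{-8}$. Let $\tau$ be the first $t\in\{1,\dots,T\}$ at which at least $T^2$ indices are heavy, with $\tau=\infty$ if there is no such $t$. Put $\nu=\tau+2$ if $\tau\le T$, and $\nu=T+1$ otherwise. This is a stopping time, because $\{\tau=t\}\in\mathcal F_{t+1}$. By the definitions,

$$u_k|G_k^{t+1}|^q\ge W(g)\,e^{qt\bar\Lambda}\,y_k^t\,|V_k^t|^q. \tag{17}$$

Let $\Sigma$ be the sum of the $y_k^T$ over the indices that are not heavy at time $T$, and let $\Omega=\{\Sigma\ge1-3/T\}$. We split $\mathbb E\,\Theta$ into three parts.

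*(a) The event $\{\tau\le T\}$.* Fix $t\le T$. On $\{\tau=t\}$, give weight $w_k=T^{-2}$ to the first $T^2$ indices that are heavy at time $t$. Let all other weights be zero, and let $w=0$ outside $\{\tau=t\}$. These weights satisfy (11). Call $Q_t$ the corresponding variable of Lemma 5.

On $\{\tau=t\}$, some heavy index $j$ satisfies $\ln|V_j^t|\ge-Q_t$. By (17),

$$L^*(G^{t+1})\ge L(g)+t\bar\Lambda+\tfrac12\ln T-Q_t .$$

On this event we thus have $\Theta\le2|\bar\Lambda|+Q_t+\big(L^*(G^{t+1})-L(G^{t+2})\big)^+$. Applying Lemma 5, and (9) at time $t+1$, we get

$$\mathbb E[\Theta;\ \tau=t]\le C\,\mathbb P(\tau=t)+1/T .$$

The sum over $t\le T$ is at most $C$.

*(b) The event $\{\tau=\infty\}\cap\Omega$.* On $\Omega$, put $w_k=y_k^T/\Sigma$ for the indices that are not heavy at time $T$. Let all other weights be zero, and let $w=0$ outside $\Omega$. Again (11) holds. By (17) and the concavity of the logarithm, on $\Omega$,

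$$L(G^{T+1})\ge L(g)+T\bar\Lambda+\frac1q\ln\Sigma-Q .$$

As $q\ge1/T$, we have $\frac1q\ln\Sigma\ge T\ln(1-3/T)\ge-6$. Lemma 5 and (16) show that this event contributes at most $C$.

*(c) The event $\{\tau=\infty\}\setminus\Omega$.* Under $\mathbb P_0$, the processes $(y_k^t)_t$ are independent non-negative martingales started at $\mu_k$. Let $\tau_k$ be the first time at which $k$ is heavy, or $T$ if there is none. Put $\bar y_k=y_k^{\tau_k}$, so that $\mathbb E_0\bar y_k=\mu_k$. On $\{\tau_k\ge t\}$ we have $y_k^{t-1}<T^{-8}$. Therefore

$$\mathbb E_0\,\bar y_k^2\le\sum_{t=1}^T\mathbb E_0\big[(y_k^t)^2;\ \tau_k\ge t\big]\le\sum_{t=1}^TCT^{-8}\,\mathbb E_0\,y_k^{t-1}=CT^{-7}\mu_k .$$

The independent variables $z_k=\min(\bar y_k,T^{-4})$ satisfy $z_k\ge\bar y_k-T^4\bar y_k^2$. For large $T$, it follows that

$$\sum_k\mathbb E_0z_k\ge1-\frac1T,\qquad\sum_k\mathbb E_0z_k^2\le T^{-4}.$$

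Since $z_k\ge0$, we have $\mathbb E_0e^{-sz_k}\le\exp(-s\,\mathbb E_0z_k+s^2\,\mathbb E_0z_k^2/2)$ for $s>0$. Markov's inequality with $s=T^3$ gives

$$\mathbb P_0\Big(\sum_kz_k\le1-\frac2T\Big)\le e^{-T^2/2}.$$

If $\tau=\infty$, fewer than $T^3$ indices are ever heavy, and they contribute at most $1/T$ to $\sum_kz_k$. For every other index, $z_k=y_k^T$. Hence $\Sigma\ge\sum_kz_k-1/T$ on $\{\tau=\infty\}$. By (2), the event $\{\tau=\infty\}\setminus\Omega$ has $\mathbb P$-probability at most $\lambda^{T+1}e^{-T^2/2}$. As $\|\Theta\|_2\le CT$, its contribution is at most $C$. □

We can now complete the proof of Theorem 1.

*Proof of (6).* Apply Lemma 6 repeatedly. This produces stopping times $0=n_0<n_1<\cdots$, with gaps at most $T+2$, and non-negative $\mathcal F_{n_{i+1}}$-measurable variables $\Theta_i$ such that

$$L(G^{n_m})\ge L(G^0)+n_mv+\sum_{i<m}\Big(\tfrac12\ln T-\Theta_i\Big).$$

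For large $\ell$, we have $\mathbb E(\Theta_i\mid\mathcal F_{n_i})\le C\le\frac12\ln T$, and the $\Theta_i$ are bounded in $L^2$. By the strong law of large numbers for martingales [20, Chapter 12], the sum is almost surely at least $-o(m)$. Since $m\le n_m$, we obtain $\liminf L(G^{n_m})/n_m\ge v$.

By (8) and the Borel–Cantelli lemma, $(L(G^n)-L(G^{n+1}))^+=o(n)$ almost surely. The gaps being bounded, $\liminf L(G^n)/n\ge v$ along the whole sequence.

Finally, $L(Ax)-\ln|x|$ is bounded above, and $v\ge\Lambda_-(p)-C\ln\ell/\ell$. □

**Remark 4.** The proof of (6) uses the selection rule only through (2). No other way of choosing one of the $\lambda$ offspring can improve the limiting rate.

### 3.5 Non-quadratic functions

The argument of Section 3.3 also applies to variable Hessians, and gives a bound valid at every generation.

**Assumption (H2)**

*(i) The function $f$ is twice continuously differentiable.*

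*(ii) There are $a_k\in[\alpha,M]$, $q\in\,]0,1[$ and $\varepsilon\in[0,1]$ such that the numbers $b_{kj}=\sup_x|\partial_k\partial_jf(x)-a_k\mathbf 1_{k=j}|$ satisfy $\sum_jb_{kj}^q\le\varepsilon$ for all $k$.*

**Theorem 2.** *Under (H2), for every $d$, $X^0$ and $n$,*

$$\mathbb E\sum_k|G_k^n|^q\le\Big(e^{q\Lambda_+(q)}+C\varepsilon^{1/5}\Big)^n\sum_k|G_k^0|^q .$$

*Proof.* It is enough to treat $n=1$ and $g\ne0$. Put

$$e_k(z)=\partial_kf(X^0+\sigma g\circ z)-g_k(1+\sigma a_kz_k).$$

Then $|e_k(z)|\le\sigma\sum_jb_{kj}|g_jz_j|$, and the function $R$ of Lemma 2 satisfies $\partial_kR=\sigma g_ke_k$. The matrix $(b_{kj})$ is symmetric with row sums at most $\varepsilon$. The Gaussian Poincaré inequality $\operatorname{Var}R(N)\le\mathbb E|\nabla R(N)|^2$ and the Cauchy–Schwarz inequality give

$$\operatorname{Var}R(N)\le\sigma^4\varepsilon\sum_{k,j}b_{kj}g_k^2g_j^2\le\sigma^4\varepsilon^2\sum_kg_k^4 .$$

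So Lemma 2 applies with $\eta=\varepsilon$. By (2), we also have $\mathbb E\sum_k|e_k(Z^0)|^q\le C\varepsilon\sum_j|g_j|^q$. The subadditivity of $|\cdot|^q$ concludes. □

Suppose that $\sigma M<\sigma_c(q)$ and that $\varepsilon$ is below a threshold independent of $d$. The factor in Theorem 2 is then at most some $\vartheta<1$, also independent of $d$. Markov's inequality gives $\mathbb P(|G^n|>r|G^0|)\le d\,r^{-q}\vartheta^n$. Thus $O(\ln(d/r))$ generations suffice, with any fixed confidence, to reduce the gradient by a factor $r$.

## 4 Discussion

The closest work is [1, 2], from which we take the algorithm and the use of supermartingales. In [2, Section 3.4], a Taylor expansion leads to the quantity

$$\mathbb E\min_{1\le i\le\lambda}\ \sum_k\frac{g_k^2}{|g|^2}\Big(N_k^{0,i}+\frac{M\sigma}2(N_k^{0,i})^2\Big).$$

Recovering the one-dimensional criterion would require moving the minimum inside the sum, and that inequality goes the wrong way. When all $|g_k|$ are equal, the quantity tends to $M\sigma/2>0$ as $d\to\infty$.

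Corollary 1 and Theorem 2 show that a dimension-independent rate nevertheless exists, and Corollary 1 identifies the weakly coupled quadratic functions that have one. Its cause is the multiplicative mutation rather than the selection. This is why the limiting critical value $\sigma_c(p)$ does not depend on $\lambda$, whereas the one-dimensional critical values computed in [2] grow with $\lambda$. There is no conflict with [10, 18], since the algorithm is not isotropic and reads $d$ partial derivatives at each generation.

Stabilization by multiplicative noise is classical [11]. In optimization, it gives dimension-independent almost sure rates for consensus-based methods with coordinatewise noise [9], where the coordinates can be analyzed one at a time. Theorem 1 measures how this effect is lost when the coordinates interact.

For $\lambda=1$, Theorem 1 concerns the top Lyapunov exponent of the random matrices in (3). The form $\frac1p\ln\mathbb E|\cdot|^p$ is familiar from directed polymers on trees (Derrida and Spohn [6]), and upper bounds by fractional moments are standard there; see Derrida, Evans and Speer [5]. Tree approximations have been applied to sparse random matrices [4] and to weakly coupled lattices [12]. Uniform all-to-all coupling is studied in [17, 19], by partly heuristic and numerical means.

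The rigorous results we know in this direction concern particular geometries: trees [5], lattices [7], $2\times2$ matrices [8], or zero patterns with limited feedback [15]. We know of no earlier matching bounds for an arbitrary weighted coupling graph with arbitrary signs, uniformly in its size, even without selection.

Two further ideas come from elsewhere. The equation $\rho(p)=1$ has the form of the Mauldin–Williams equation for the dimension of a graph-directed set [13]. Inequality (2) is a count of possible selection histories, in the spirit of [18].

## 5 Examples

In these examples the diagonal equals or tends to one, and $\sigma$ and $\lambda$ are fixed. The limiting rates follow from Corollary 1(iii).

### 5.1 Computation of the coupling exponent

*Regular couplings.* Suppose each variable interacts with $\Delta$ others through coefficients $\pm\epsilon$, with $\Delta\epsilon^2\le1$. Then $\rho(q)=\Delta\epsilon^q$ and $p=\ln\Delta/\ln(1/\epsilon)$. For bounded $\Delta$ and $\epsilon\to0$, we recover the rate $\Lambda(\sigma,0)$ of the sphere. At the other extreme, consider

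$$f(x)=\frac12|x|^2+\frac\theta{2d}\Big(\sum_kx_k\Big)^2,\qquad\theta>0 .$$

Here $p\to1$, so the rate tends to $\ln\mathbb E|1+\sigma\mathcal N|>0$, however small $\theta$ is.

*One variable coupled to all others.* Let $|B_{1j}|=|B_{j1}|=d^{-s}$ for $j\ge2$, with $s>1/2$, and let all other couplings vanish. Then $\rho(q)=\sqrt{d-1}\,d^{-sq}$, so $p\to1/(2s)<1$. Small step-sizes give a dimension-independent rate, even though the first row sum of $|B|$ is unbounded when $s<1$. The spectral radius therefore cannot be replaced by the largest row sum.

*Algebraic decay.* Let $|B_{kj}|=\epsilon|k-j|^{-s}$ for $k\neq j$, with $s>1$. If $q>1/s$, then $\rho(q)\le2\epsilon^q\sum_{m\ge1}m^{-sq}$. If $q\le1/s$, then $\rho(q)$ is at least the average row sum, which tends to infinity with $d$. Letting $d\to\infty$ and then $\epsilon\to0$, we get $p\to1/s$. The limiting rate is $s\ln\mathbb E|1+\sigma\mathcal N|^{1/s}$.

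### 5.2 Hessians with the same spectrum

Let $d$ be a power of two, let $s>0$, and let $A=I+d^{-s}O$, where $O$ is symmetric, orthogonal and of trace zero. The eigenvalues of $A$ are $1\pm d^{-s}$, each with multiplicity $d/2$.

If $O$ exchanges the coordinates in pairs, then $p=0$. If $O$ is the normalized Sylvester–Hadamard matrix, with entries $\pm d^{-1/2}$, then $p\to2/(1+2s)$. Take $s\le1/2$, $\sigma<\sigma_c(0)$ and $d$ large. The algorithm then converges geometrically on the first function and diverges geometrically on the second, although one is a rotation of the other.

The second example is extremal. If $A-I$ has operator norm at most $d^{-s}$, Hölder's inequality applied to each row gives $\rho(q)\le d^{1-q/2-sq}$ for $q\le2$. Hence $p\le2/(1+2s)$. For Hessians normalized near the identity, a condition number $1+O(d^{-s})$ thus guarantees a dimension-independent rate, for some fixed $\sigma$, exactly when $s>1/2$.

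## 6 Conclusions and perspectives

On weakly coupled quadratic functions with equal diagonal entries, the almost sure rate of the non-isotropic $(1,\lambda)$-ES is governed by the coupling exponent $p(A)$. As $p$ goes from $0$ to $2$, the rate moves from the almost sure rate of a single coordinate without selection to its mean square rate. Convergence at a fixed step-size becomes impossible at $p=1$.

The formula is asymptotic, and its error decays only logarithmically in the coupling. The corrections of order $1/\ln(1/\delta)$ found in related models [8, 12] suggest that only the factor $\ln\ell$ could be removed, but we have not proven this. For unequal diagonal entries, Theorem 1 decides whether a dimension-independent rate exists but only brackets its value. Couplings of order one, step-sizes and populations that vary with $d$, and the convergence of $\mathbb E f(X^n)$ are not treated here.
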